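# LIMITS OF VERIFIABLE UNIQUENESS CRITERIA IN THREE-DIMENSIONAL CONTACT PROBLEMS WITH COULOMB FRICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit programming approach to contact shape optimization assumes that the coefficient of friction lies below the critical value $\mathcal F^*(A)$ at which the discretized state problem with stiffness matrix $A$ stops being uniquely solvable for all loads. The best lower bound for $\mathcal F^*(A)$ in terms of the condition number $\kappa$ is $f(\kappa)=2\sqrt\kappa/(\kappa-1)$. We show that, unless P = NP, no polynomial-time criterion improves on this bound in the worst case. For all fixed $\kappa>1$ and $0<\varepsilon<1$, it is NP-hard to distinguish $\mathcal F^*(A)<f(\kappa)+\varepsilon$ from $\mathcal F^*(A)>2^{p^{1-\varepsilon}}$ among sparse positive definite matrices with $p$ contact nodes and condition number at most $\kappa$. A gap between any fixed positive constant and $2^{p^{1-\varepsilon}}$ is also NP-hard to detect for trilinear finite element matrices of a one-layer slab made of a heterogeneous anisotropic material. For general positive definite matrices and fixed rational $\mathcal F>f(\kappa)$, we further prove that verifying strong regularity at the apex of the Lorentz cone is complete for the universal theory of the reals.

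**Key words.** shape optimization, contact problems, Coulomb friction, strong regularity, hardness of approximation

**AMS subject classifications.** 49Q10, 74M10, 90C33, 68Q17

## 1. Introduction and preliminaries

Beremlijski, Haslinger, Kočvara, Kučera, and Outrata [6] optimize the shape of a three-dimensional elastic body in contact with a rigid foundation by eliminating the state variable. This requires a single-valued and Lipschitz control-to-state mapping. They prove uniqueness and strong regularity for coefficients of friction $\mathcal F$ below a bound which, in nodal coordinates, is the reciprocal of the condition number of the stiffness matrix [6, Theorems 3.8 and 3.13]. In their computations this smallness is assumed. It is natural to ask for a better test, one which inspects the matrix and certifies a value reasonably close to the true threshold $\mathcal F^*(A)$.

Sufficient bounds go back to Haslinger [13]. The exact threshold for one node in the plane is classical; see [17] and [4, section 3]. For several nodes, Alart [1] gave determinant conditions, and the loss of uniqueness was related to eigenvalue problems in [14, 15]. The closest work is that of Andersson, Pinto da Costa, and Agwa [3]. They express sharp critical coefficients through optimization problems, reduce the plane case to a very large family of eigenvalue problems, and evaluate these for small structures. We are not aware of a complexity lower bound for computing or approximating the threshold. Hardness is known for the existence of frictional forces between rigid bodies [5], for recognizing P-matrices [8], and for approximating the real structured singular value [9]. Those results do not concern a symmetric positive definite stiffness matrix with bounded condition number.

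Our main result, Theorem 4.3, says that the desired test does not exist unless P = NP. Among matrices with condition number at most a fixed $\kappa>1$, it is NP-hard to tell those which are almost as bad as $\kappa$ permits from those which are well posed up to $\mathcal F=2^{p^{1-\varepsilon}}$. Neither end of this gap can be moved much: $\mathcal F^*(A)<f(\kappa)$ never occurs, and $\mathcal F^*(A)=\infty$ is recognizable in polynomial time. The proof exploits the coupling of the normal and tangential laws at one node: a node which leaves the foundation cannot act as a tangential support. This lets us encode paths avoiding forbidden pairs, a combinatorial device due to Gabow, Maheshwari, and Osterweil [10].

A second result concerns the set $M_4$ of [6, Table 4.1], the apex of the friction cone. It is left out of the sensitivity analysis in [6] as substantially more difficult than the other cases; the subspace derivatives needed for Newton methods were later studied in [12]. We show that the difficulty is intrinsic. Without nodes in $M_4$, strong regularity at a solution with rational data and rational slip lengths is a co-NP question. With such nodes it is $\forall\mathbb R$-complete.

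The paper is organized as follows. Section 2 states the problem. Section 3 characterizes the critical coefficient. This characterization is of the kind found in [1, 3], and we prove it in the form needed later. Section 4 contains the main theorem, and section 5 treats $M_4$. Both work with general positive definite matrices, as does the algebraic theory in [6]. In section 6 the construction of section 4 is realized by finite elements, with a heterogeneous anisotropic material. We make no claim about homogeneous isotropic bodies.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\kappa(A)$ is the spectral condition number. Input data are rational and written in binary. The class $\exists\mathbb R\supset\mathrm{NP}$ consists of the problems reducible in polynomial time to the solvability of a system of polynomial equations and inequalities over the reals, and $\forall\mathbb R$ consists of their complements. We use two completeness results.

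- Satisfiability is NP-complete for *monotone formulas*. These are conjunctions of clauses with at most three literals, in which each clause is either *positive* (no literal negated) or *negative* (all literals negated) [11, problem LO2].
- It is $\exists\mathbb R$-complete to decide whether the vertices of a graph can be mapped to the plane, not necessarily injectively, so that every edge has length one [18]. We call such a map a *unit realization*.

## 2. Setting of the problem

Let $A\in\mathbb R^{3p\times3p}$ be the symmetric positive definite stiffness matrix condensed to the $p$ contact nodes. Let $L\in\mathbb R^{3p}$ be the load and $\alpha\in\mathbb R^p_+$ the vector of gaps. At the $i$th node the displacement is $u^i=(u^i_t,u^i_\nu)\in\mathbb R^2\times\mathbb R$ and the reaction is $r^i=(r^i_t,\lambda^i)$. The contact law at one node has the graph

$$
G_{\mathcal F}=\{(u_t,u_\nu,r_t,\lambda)\mid u_\nu\ge0,\ \lambda\ge0,\ u_\nu\lambda=0,\ -r_t\in\mathcal F\lambda\,\partial\|u_t\|\},
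$$

which is a closed cone. The generalized equation [6, (3.17)] reads

$$
r=Au-L,\qquad (u^i_t,\,u^i_\nu+\alpha^i,\,r^i)\in G_{\mathcal F},\quad i=1,\dots,p. \tag{$\mathcal P$}
$$

It has a solution for every $L$ and every $\mathcal F>0$ [6, Proposition 3.7].

A translation of $u_\nu$ turns the gaps into a change of the load, so we take $\alpha=0$ unless stated otherwise. The canonical perturbations of $(\mathcal P)$ also reduce to changes of the load [6, (3.19)–(3.22)]. Hence the *strong regularity condition* (SRC) holds at a solution if and only if the mapping $L\mapsto u$ has a single-valued Lipschitz localization there. A node belongs to $M_4$ when $u^i=r^i=0$.

In shape optimization, $A$ and $L$ are continuously differentiable functions of $\alpha$ in a compact convex set $\mathcal U$. The control-to-state mapping $S$ sends $\alpha$ to the solutions of $(\mathcal P)$.

## 3. The critical coefficient of friction

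Let $C_{\mathcal F}$ be the closed cone of all $(x,y,\tau,\mu)\in\mathbb R^2\times\mathbb R\times\mathbb R^2\times\mathbb R$ satisfying

$$
y\mu\le0, \tag{3.1}
$$

$$
\langle x,\tau\rangle\le\mathcal F\|x\|\,|\mu|, \tag{3.2}
$$

$$
|y|\,(\|\tau\|-\mathcal F|\mu|)\le0. \tag{3.3}
$$

**Lemma 3.1.** *Let $\mathcal F>0$. Then $G_{\mathcal F}-G_{\mathcal F}\subset C_{\mathcal F}$. A point of $C_{\mathcal F}$ belongs to $G_{\mathcal F}-G_{\mathcal F}$, except possibly when $y=0$, $x\neq0$, and (3.2) is an equality. In particular, $C_{\mathcal F}$ is the closure of $G_{\mathcal F}-G_{\mathcal F}$.*

*Proof.* Take the difference of two states $(u,r),(u',r')\in G_{\mathcal F}$. Inequality (3.1) follows from complementarity. Write $r_t=-\mathcal F\lambda\zeta$ and $r_t'=-\mathcal F\lambda'\zeta'$ with subgradients $\zeta,\zeta'$ of the norm. Then $\tau=-\mathcal F\mu\zeta-\mathcal F\lambda'(\zeta-\zeta')$, and monotonicity of the subdifferential gives (3.2). If $y\ne0$, one of the states is out of contact and has zero reaction, which gives (3.3).

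For the converse, note that both sets are symmetric about the origin.

- If $y\ne0$, we may assume $y<0$. The point is then $(0,0,\tau,\mu)-(-x,-y,0,0)$.
- If $x=0$ and $y=0$, it is $(0,0,\tau,s+\mu)-(0,0,0,s)$ with $s$ large.
- If $y=0$, $x\ne0$, and (3.2) is strict, we may assume $\mu\le0$. With $w=x/\|x\|$, the point is
$$(x,0,-\mathcal Fsw,s)-(0,0,-\mathcal Fsw-\tau,s+|\mu|).$$
The second term lies in $G_{\mathcal F}$ for large $s$, because $\|\mathcal Fsw+\tau\|=\mathcal Fs+\langle w,\tau\rangle+O(1/s)$.

The exceptional points are limits of points of the third kind, obtained by replacing $\tau$ with $\tau-\delta x$. ∎

For $v\in\mathbb R^{3p}$ we always write $v^i=(x_i,y_i)$ and $(Av)^i=(\tau_i,\mu_i)$.

**Definition 3.2.** *An $\mathcal F$-mode of $A$ is a vector $v\ne0$ such that $(x_i,y_i,\tau_i,\mu_i)\in C_{\mathcal F}$ for all $i$. The critical coefficient $\mathcal F^*(A)$ is the least $\mathcal F$ for which an $\mathcal F$-mode exists. It is $\infty$ if there is no such $\mathcal F$.*

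The least value is attained by compactness of the unit sphere. The cones $C_{\mathcal F}$ increase with $\mathcal F$, so $\mathcal F$-modes exist exactly when $\mathcal F\ge\mathcal F^*(A)$.

**Theorem 3.3.** *Let $\mathcal F>0$.*

(i) *If $\mathcal F<\mathcal F^*(A)$, then $(\mathcal P)$ has a unique solution for every $L$, and this solution is a Lipschitz function of $L$. Thus the SRC holds everywhere.*

(ii) *If $\mathcal F\ge\mathcal F^*(A)$, then the SRC fails at the solution $u=0$ for $L=0$.*

(iii) *If $\mathcal F>\mathcal F^*(A)$, then some load admits two solutions.*

*Proof.* (i) Consider the closed cone of pairs $(v,q)$ with $(v^i,q^i)\in C_{\mathcal F}$ for all $i$. The linear map $(v,q)\mapsto Av-q$ vanishes on it only at the origin. Hence $\|v\|\le c\|Av-q\|$ on this cone for some $c$. Apply this to the difference of two solutions.

(ii) Let $v$ be a mode. By Lemma 3.1 there are pairs of solutions whose difference tends to $v$ while the difference of their loads tends to zero. By homogeneity, each pair can be scaled into any neighborhood of the origin.

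(iii) Let $v$ be an $\mathcal F'$-mode with $\mathcal F'<\mathcal F$, and let $J=\{i\mid v^i\ne0,\ \mu_i=0\}$. If $i\in J$ and $y_i\ne0$, then $\tau_i=0$ by (3.3). If $i\in J$ and $y_i=0$, then by (3.2) we have $\tau_i=-D_ix_i$ for a matrix $D_i$ with positive semidefinite symmetric part. For $\delta\geq0$ define $v_\delta$ by the following conditions:

- at nodes outside $J$, keep $v^i$;
- at nodes of $J$ of the first kind, require $\tau_i=0$ and $\mu_i=0$;
- at nodes of $J$ of the second kind, require $y_i=0$ and $\tau_i=-(D_i+\delta I)x_i$.

The matrix of this linear system has positive definite symmetric part. So $v_\delta$ is well defined and tends to $v_0=v$ as $\delta\downarrow0$.

For small $\delta>0$, Lemma 3.1 places every nodal pair of $v_\delta$ in $G_{\mathcal F}-G_{\mathcal F}$. At nodes with $v^i\neq0$ and $\mu_i\ne0$ this uses $\mathcal F'<\mathcal F$ and continuity. At the other nodes it is immediate. Hence $v_\delta\ne0$ is the difference of two solutions with the same load. ∎

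The next estimate, a variant of Wielandt's inequality [16], is our benchmark. Put $f(\kappa)=2\sqrt\kappa/(\kappa-1)$ and $f(1)=\infty$.

**Proposition 3.4.** *One has $\mathcal F^*(A)\ge f(\kappa(A))$.*

*Proof.* Let $m$ and $M$ be the extreme eigenvalues of $A$. Let $v$ be an $\mathcal F$-mode, and collect its nodal quantities in vectors $x,y,\tau,\mu$. By (3.1) and (3.2),

$$
0<\langle v,Av\rangle\le s:=\langle x,\tau\rangle\le\mathcal F\|x\|\|\mu\|.
$$

Normalize $\|x\|=1$. From $\langle Av-mv,Av-Mv\rangle\le0$ we get $s^2+\|\mu\|^2+mM\le(m+M)s$. Therefore

$$
\|\mu\|^2\le(M-s)(s-m)\le s^2\,\frac{(M-m)^2}{4mM}.
$$

Together with $s\le\mathcal F\|\mu\|$, this proves the claim. ∎

For $\varphi>0$ put

$$
Q_\varphi=I+\frac1{1+\varphi^2}\begin{pmatrix}-1&\varphi\\ \varphi&1\end{pmatrix},\qquad \rho=(1+\varphi^2)^{-1/2}. \tag{3.4}
$$

The eigenvalues of $Q_\varphi$ are $1\pm\rho$, so $f(\kappa(Q_\varphi))=\varphi$. Moreover, $(Q_\varphi)_{11}=\varphi\,(Q_\varphi)_{21}$. A single node on which $Q_\varphi$ couples one tangential coordinate to the normal one thus attains the bound of Proposition 3.4.

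We regard $x_1,\dots,x_p,y_1,\dots,y_p$ as $2p$ *variables*. A *block* is a set $B$ of variables which $A$ does not couple to the remaining ones. The variables $x_i$ and $y_i$ may lie in different blocks. If $\gamma$ is the least eigenvalue of $A$, then (3.1), (3.2), and the Cauchy–Schwarz inequality give, for every $\mathcal F$-mode,

$$
\gamma\|v_B\|\le\mathcal F\Big(\sum_{x_i\in B}\mu_i^2\Big)^{1/2}. \tag{3.5}
$$

**Proposition 3.5.** *Form a directed graph on the minimal nonempty blocks by drawing, for each node $i$, an arc from the block of $y_i$ to the block of $x_i$. Then $\mathcal F^*(A)=\infty$ if and only if this graph has no directed cycle, loops included. In particular, this can be decided in polynomial time.*

*Proof.* If there is no cycle, apply (3.5) to the blocks in topological order to get $v=0$.

Suppose there is a cycle, and let $J$ be the set of nodes giving its arcs. For each $i\in J$, the variable $y_i$ shares its block with some $x_j$, $j\in J$. Put $v=(A+D)^{-1}b$, where $b$ is supported on $\{x_j\}_{j\in J}$ and $D$ is symmetric, positive definite, and block diagonal with respect to the $2p$ variables.

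For $i\in J$, the rational function $y_i$ of $(D,b)$ is not identically zero. Indeed, the lowest-order term of its expansion in powers of $D^{-1}$ is a sum over the shortest chains of coupled variables from the support of $b$ to $y_i$. Different chains contribute different nonzero monomials. So we can choose $D$ and $b$ with $y_i\ne0$ for all $i\in J$.

At every node, $\mu_i$ is a negative multiple of $y_i$. Nodes with $\mu_i\ne0$ therefore satisfy (3.1)–(3.3) for large $\mathcal F$. The other nodes lie outside $J$, and they have $y_i=0$ and $\langle x_i,\tau_i\rangle\le0$. Hence $v$ is a mode for large $\mathcal F$. ∎

## 4. Limits of verifiable bounds

Fix a rational $\varphi>0$, and let $\rho$ be as in (3.4). We associate a stiffness matrix with a monotone formula, which we may assume to contain clauses of both signs.

**The graph.** Represent each clause by a *gadget*. It consists of directed paths, called *branches*, one for each literal. The branches have common first and last vertices, are otherwise disjoint, and have at least three arcs each. An arc of a branch is *inner* if it is neither the first nor the last. Build a directed graph $H$ from four consecutive pieces:

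1. the *positive part*, from $i_0$ to $i_1$, in which the gadgets of the positive clauses are joined in series by directed paths;
2. one *weak* arc $(i_1,i_2)$;
3. the *negative part*, from $i_2$ to $i_3$, formed in the same way from the negative clauses;
4. a path of $N$ *amplifying* arcs from $i_3$ back to $i_0$.

Each of the two parts may also begin and end with a directed path.

For every pair consisting of a branch of a literal $X$ and a branch of the literal $\neg X$, introduce a *test node* $k$, which is not a vertex of $H$. Declare one inner arc of the first branch to be the *stick arc* of $k$, and one inner arc of the second branch to be its *lift arc*. The branches are taken long enough that no arc is used twice. All remaining arcs are *plain*, and they may be subdivided at will.

The contact nodes are the vertices of $H$ and the test nodes. Let $n$ be their number, not counting the interior vertices of the amplifying path.

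**The matrix.** Attach to each arc $e$ and each test node $k$ nonzero vectors $w_e,w_k\in\{-1,0,1\}^2$, with $\|w_e\|=1$ on amplifying arcs. In this section they may all equal $(1,0)$. For $e=(i,j)$ put $\xi_e=\langle w_e,x_i\rangle$. Given parameters $0<g\le1/2$ and $0<\eta\le g^2$, define $A$ by

$$
\langle Av,v\rangle=\|v\|^2+\sum_eE_e(v),
$$

with the quadratic forms $E_e$ of Table 4.1.

**Table 4.1**

| type of $e=(i,j)$ | $E_e(v)$ |
|---|---|
| plain | $2g\,\xi_ey_j$ |
| weak | $2\eta\,\xi_ey_j$ |
| amplifying | $(-\xi_e^2+2\varphi\,\xi_ey_j+y_j^2)/(1+\varphi^2)$ |
| stick arc of $k$ | $\Vert x_k+g(\xi_e+y_j)w_k\Vert^2-\Vert x_k\Vert^2$ |
| lift arc of $k$ | $2g(\xi_e+y_j)y_k$ |

Group together arcs with a common tail or a common head. A group is either a single arc or a star of at most three plain arcs. Each group defines a block. It consists of $x_i$ for the tails $i$, of $y_j$ for the heads $j$, and of $x_k$ or $y_k$ in the case of a stick or lift arc, respectively. These blocks partition the variables, and each contains at most three $x$-variables.

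On an amplifying block, $A$ is $Q_\varphi\oplus1$. On any other block, the norms of the forms $E_e$ add up to at most an absolute constant times $g$. We fix a rational $g$, depending only on $\varphi$, for which this sum is at most $\rho$. Then

$$
\|E_e\|\le\rho\ \text{ for all }e,\qquad \text{and the spectrum of }A\text{ lies in }[1-\rho,1+\rho]. \tag{4.1}
$$

Differentiating the energy gives the identities on which the construction rests:

$$
\mu_j=y_j+g\langle w_k,\tau_k\rangle\quad\text{if }(i,j)\text{ is the stick arc of }k, \tag{4.2}
$$

$$
\mu_j=y_j+gy_k\quad\text{if }(i,j)\text{ is the lift arc of }k. \tag{4.3}
$$

So a stick arc transmits only if $k$ carries a tangential force, and a lift arc transmits only if $k$ moves in the normal direction. By (3.3), a node with very small $\mu_k$ cannot do both.

**Lemma 4.1.** *If the formula is satisfiable, then $\mathcal F^*(A)\le\varphi\,\vartheta^{n/N}$, where $\vartheta=\max\{1,2/(\eta\varphi)\}$.*

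*Proof.* Fix a satisfying assignment and select a true literal in each clause. The selected branches and the arcs outside the gadgets form a directed cycle $Z$. No test node has both of its arcs on $Z$.

For each arc $e=(i,j)$ of $Z$, put $x_i=t_ew_e$ with $t_e>0$. If $e$ is the lift arc of $k$, put also $y_k=-g\xi_e$, so that $\mu_k=0$. Let all other variables vanish.

Let $e=(i,j)\in Z$, and let $B$ be its block. Then $v_B$ is proportional to $t_e$, and $\langle x_i,\tau_i\rangle=\langle v_B,(Av)_B\rangle>0$. Also $\langle x_i,\tau_i\rangle\le2\|x_i\|^2$. This follows from (4.1), except on a lift arc, where the value is $\|x_i\|^2-g^2\xi_e^2$.

For plain, weak, stick, and lift arcs, $|\mu_j|$ equals $g\xi_e$, $\eta\xi_e$, $g^2\|w_k\|^2\xi_e$, and $g^2\xi_e$, respectively. Each of these is at least $\eta\|x_i\|$. Hence

$$
\theta_e:=\frac{\langle x_i,\tau_i\rangle}{\|x_i\|\,|\mu_j|}
$$

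is independent of $t_e$ and lies in $(0,2/\eta]$ for these arcs. For amplifying arcs, $\theta_e=\varphi$.

Let $\mathcal F$ be the geometric mean of the numbers $\theta_e$, $e\in Z$. At most $n$ arcs of $Z$ are not amplifying, so $\mathcal F\le\varphi\,\vartheta^{n/N}$. Through the $t_e$ we can give the numbers $|\mu_j|$, $j\in Z$, arbitrary positive values. Since $\prod_{e\in Z}(\theta_e/\mathcal F)=1$, we can arrange that $\theta_e|\mu_j|=\mathcal F|\mu_i|$ for every $e=(i,j)\in Z$.

At the vertices of $Z$ we then have $y_i=0$ and equality in (3.2). At a test node whose lift arc lies on $Z$ we have $\mu_k=0$. We also have $\tau_k=0$, because $v$ vanishes on the block of its stick arc. At all other nodes $v^i=0$. Thus $v$ is an $\mathcal F$-mode. ∎

**Lemma 4.2.** *Let $K\ge1$ be an integer, $R=\lceil4/(1-\rho)\rceil K$, and $\eta=g^2R^{-2n-2}$. If the formula is unsatisfiable, then $\mathcal F^*(A)>K$ for every $N\ge1$.*

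*Proof.* Let $v$ be a $K$-mode. We show that the formula is satisfiable. By (3.5) and (4.1), every block $B$ satisfies

$$
\|(Av)_B\|\le2\|v_B\|\le R\max_{x_i\in B}|\mu_i|. \tag{4.4}
$$

We also use the following consequence of (3.1):

$$
\mu_j=y_j+\omega\quad\Longrightarrow\quad|\mu_j|\le|\omega|. \tag{4.5}
$$

On the weak arc, (4.4) and (4.5) give $|\mu_{i_2}|\le\eta R|\mu_{i_1}|$. The negative part is acyclic. For each of its vertices $j\ne i_2$, the block of $y_j$ contains $x$-variables only of predecessors of $j$. The variable $y_k$ of a test node lies in such a block too. Induction with (4.4) gives

$$
|\mu_j|\le\eta R^n|\mu_{i_1}|\quad\text{for all test nodes and all vertices of the negative part.} \tag{4.6}
$$

Suppose that $\mu_{i_1}=0$. Then all the quantities in (4.6) vanish. By (4.4), $\mu$ vanishes successively along the amplifying path and throughout the positive part. Another application of (4.4) gives $v=0$, a contradiction. We may therefore normalize $|\mu_{i_1}|=1$. Every test node then satisfies $|\mu_k|\le R^{-n-2}$.

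We now walk backwards from $i_1$ through the positive part. Suppose that after $a<n$ steps we are at a vertex $j\ne i_0$ with $|\mu_j|\ge R^{-a}$. By (4.4), the block of $y_j$ contains some $x_i$ with $|\mu_i|\ge R^{-a-1}$. This is too large for a test node, so $i$ is a predecessor of $j$, and we step to $i$. If $(i,j)$ is the stick arc of $k$, then (4.2) and (4.5) give

$$
\|\tau_k\|\ge|\mu_j|\ge R^{-n}>K|\mu_k|,
$$

and so $y_k=0$ by (3.3). The walk reaches $i_0$ with $\mu_{i_0}\neq0$. It has traversed one branch of every positive clause, and $y_k=0$ for every stick arc on these branches.

Continue backwards along the amplifying path and through the negative part. By (4.4), we can always step to a predecessor with $\mu_i\ne0$. If the walk uses the lift arc $(i,j)$ of $k$, then (4.3) and (4.5) give $g|y_k|\ge|\mu_j|>0$. We obtain one branch of every negative clause, with $y_k\ne0$ for every lift arc on these branches.

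The walk therefore never traverses both a branch of $X$ and a branch of $\neg X$. Making all traversed literals true satisfies the formula. ∎

The weak arc costs an exponentially small factor, which the amplifying path compensates in Lemma 4.1. The point of Lemma 4.2 is that the amplifying path, however long, does not help when the formula is unsatisfiable.

**Theorem 4.3.** *Fix $\kappa>1$ and $0<\varepsilon<1$. There is a polynomial-time algorithm which assigns to every monotone formula a rational symmetric positive definite matrix $A\in\mathbb R^{3p\times3p}$, with $\kappa(A)\le\kappa$ and a bounded number of nonzero entries in each row, such that*

(i) *if the formula is satisfiable, then $f(\kappa)\le\mathcal F^*(A)<f(\kappa)+\varepsilon$;*

(ii) *if the formula is unsatisfiable, then $\mathcal F^*(A)>2^{p^{1-\varepsilon}}$.*

*Proof.* Fix a rational $\varphi$ with $f(\kappa)<\varphi<f(\kappa)+\varepsilon$. By (4.1), $\kappa(A)\le\kappa(Q_\varphi)<\kappa$, and Proposition 3.4 gives the lower bound in (i).

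Take $K=2^\ell$, and take $\eta$ as in Lemma 4.2. Then $\log\vartheta=O(n\ell)$. So there is an integer $c_1$, depending only on $\kappa$ and $\varepsilon$, such that $N=c_1n^2\ell$ gives $\varphi\,\vartheta^{n/N}<f(\kappa)+\varepsilon$. Lemma 4.1 now proves (i).

We have $p\le(c_1+1)n^2\ell$. Choose $\ell$, polynomial in $n$, with $\ell^\varepsilon\ge(c_1+1)n^2$. Then $p^{1-\varepsilon}\le\ell$, and Lemma 4.2 proves (ii). The numbers $n$ and $N$ and the bit length of $\eta$ are polynomial in the length of the formula. ∎

**Corollary 4.4.** *Let $\beta$ be a rational-valued function, computable in polynomial time, such that $\beta(A)\le\mathcal F^*(A)$ for all $A$. If $\mathrm P\ne\mathrm{NP}$, then for all $\kappa>1$ and $0<\varepsilon<1$ there are infinitely many $A$ with*

$$
\kappa(A)\le\kappa,\qquad\beta(A)<f(\kappa)+\varepsilon,\qquad\mathcal F^*(A)>2^{p^{1-\varepsilon}}.
$$

*If $\mathrm{NP}\ne\text{co-NP}$, the same holds for the best lower bound provable in any sound system of polynomial-size certificates that can be checked in polynomial time.*

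*Proof.* Decreasing $\varepsilon$, we may assume that $f(\kappa)+\varepsilon$ is rational. Suppose there were only finitely many such matrices. Up to finitely many exceptions, the inequality $\beta(A)\ge f(\kappa)+\varepsilon$ would then hold exactly for the unsatisfiable formulas in Theorem 4.3. This would put unsatisfiability in P, or in NP in the case of certificates. ∎

*Remark 4.5.* For fixed rational $\mathcal F>f(\kappa)$, it is co-NP-hard to decide whether the control-to-state mapping $S$ is single-valued on $\mathcal U$, even if $A$ is constant with $\kappa(A)\le\kappa$ and $L$ is affine. To see this, use the construction with $f(\kappa)+\varepsilon\le\mathcal F\le K$. Append $3p$ unloaded, uncoupled nodes with unit stiffness, whose gaps $\alpha'\in[0,2]^{3p}$ are the design variables. Load the original nodes by $\alpha'-(1,\dots,1)$. By Theorem 3.3 and homogeneity, $S$ is multivalued somewhere on $\mathcal U$ if the formula is satisfiable. Otherwise it is single-valued and Lipschitz.

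*Remark 4.6.* With all $w_e=w_k=(1,0)$, the second tangential coordinate plays no role. The same proofs therefore give Theorem 4.3 for plane problems.

## 5. Strong regularity at the apex of the friction cone

We turn to the exact verification of the SRC at a given solution. Away from $M_4$, the standard theory of piecewise smooth equations [19] provides a finite test.

**Proposition 5.1.** *Suppose that $A$, $\mathcal F$, a solution $(u,r)$, and the lengths $\|u_t^i\|$ are rational and given, and that no node belongs to $M_4$. Then deciding the SRC at this solution is in co-NP.*

*Proof.* As in [2], parametrize $G_{\mathcal F}$ by $z=u-r\in\mathbb R^3$. The reaction is the Lipschitz function

$$
r(z)=\begin{cases}0&\text{if }z_\nu\ge0,\\ -z&\text{if }\|z_t\|\le-\mathcal Fz_\nu,\\ z_\nu\,(\mathcal Fz_t/\|z_t\|,\,-1)&\text{otherwise.}\end{cases}
$$

Applying it node by node turns $(\mathcal P)$ into $\Psi(z):=Az+(A-I)r(z)=L$. The SRC means that $\Psi$ has a Lipschitz local inverse.

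Near any point other than the origin, the nodal function $r$ is either smooth or consists of two smooth pieces which agree on a smooth surface. In the latter case its two Jacobians differ by a matrix of rank at most one. With $k$ nodes of this kind, $\Psi$ has $2^k$ limiting Jacobians at the given point, and each is rational.

If the SRC holds, their determinants are nonzero and have the same sign, since a local homeomorphism has constant local degree. Conversely, assume this sign condition. Every element of Clarke's generalized Jacobian of $\Psi$ arises by taking a convex combination at each of the $k$ nodes. Its determinant is affine in each of the $k$ weights, and is therefore nonzero. Clarke's inverse function theorem [7, Theorem 7.1.1] gives the SRC.

Failure of the SRC is thus certified by two limiting Jacobians whose determinants have a nonpositive product. ∎

The next theorem shows that no test with short certificates of failure extends to $M_4$, unless $\mathrm{NP}=\exists\mathbb R$.

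**Theorem 5.2.** *Fix $\kappa>1$ and a rational $\mathcal F>f(\kappa)$. For rational symmetric positive definite $A$ with $\kappa(A)\le\kappa$, deciding whether the SRC holds at the solution $u=0$ for $L=0$ is $\forall\mathbb R$-complete.*

*Proof.* By Theorem 3.3, the SRC fails if and only if an $\mathcal F$-mode exists. This is an existential sentence over the reals, which proves membership. For hardness, we construct from a graph with at least one edge a matrix which has an $\mathcal F$-mode if and only if the graph has a unit realization.

List each edge with both orientations, and let $n$ be the length of this list. Let $Z\subset(\mathbb R^2)^n$ be the subspace of the families of edge vectors arising from maps of the vertices to the plane. Let $\Pi$ be the orthogonal projector onto $Z$, which is rational. The vector $\mathbf e=((1,0),\dots,(1,0))$ is orthogonal to $Z$. A unit realization is a vector $z\in Z$ with $\|z_k\|=1$ for all $k$.

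We use one main node and $2n$ auxiliary nodes. The main node has tangential variable $(\xi,\zeta)$ and normal variable $y$. The tangential variables of the auxiliary nodes form $X=(X',X'')\in(\mathbb R^2)^n\times(\mathbb R^2)^n$. For a small rational $\sigma\in(0,1/2]$, put $\delta=\sigma/n$ and

$$
W=\sigma\begin{pmatrix}0&\Pi\\ \Pi&0\end{pmatrix},\qquad
h(\xi,y)=\delta\xi\begin{pmatrix}\mathbf e\\0\end{pmatrix}+\frac{\delta y}{\mathcal F}\begin{pmatrix}\mathbf e\\-\mathbf e\end{pmatrix}.
$$

Note that $Wh=0$. Define $A$ by

$$
\begin{aligned}
\langle Av,v\rangle={}&\langle Q_{\mathcal F}(\xi,y),(\xi,y)\rangle+\tfrac12\sigma\delta^2n\,\xi^2+\zeta^2+\sum_{k=1}^{2n}y_k^2\\
&+\langle(I-W)(I+W)^{-1}X,X\rangle+2\langle X,h(\xi,y)\rangle .
\end{aligned}
$$

This matrix differs from $Q_{\mathcal F}\oplus I$ by $O(\sigma)$, uniformly in the graph. Since $\kappa(Q_{\mathcal F})<\kappa$, a sufficiently small fixed $\sigma$ makes $A$ positive definite with $\kappa(A)\le\kappa$.

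Let $\tau$, $\mu$, and $T$ be the components of $Av$ corresponding to $\xi$, $y$, and $X$. Put $a=X+T$ and $b=X-T$. The equation defining $T$ is equivalent to

$$
b=Wa-h(\xi,y). \tag{5.1}
$$

At an auxiliary node, $\mu_k=y_k$. So (3.1)–(3.3) amount to $y_k=0$ and $\langle X_k,T_k\rangle\le0$. The last inequality is

$$
\|a_k\|\le\|b_k\|. \tag{5.2}
$$

We first consider $(\xi,y)=(1,0)$. Then $b'=\sigma\Pi a''-\delta\mathbf e$ and $b''=\sigma\Pi a'$, and the definition of $A$ gives

$$
\tau-\mathcal F\mu=\tfrac12\sigma\delta^2n+\delta\langle X'',\mathbf e\rangle=\tfrac{\delta}{2}\big(\sigma\delta n+\langle a'',\mathbf e\rangle\big). \tag{5.3}
$$

If (5.2) holds at all auxiliary nodes, then

$$
\|a''\|^2\le\sigma^2\|\Pi a'\|^2\le\sigma^2\|a'\|^2\le\sigma^4\|\Pi a''\|^2+\sigma^2\delta^2n. \tag{5.4}
$$

Hence $\|(I-\Pi)a''\|^2+(1-\sigma^4)\|\Pi a''\|^2\le\sigma^2\delta^2n$. Since $\mathbf e\perp Z$, the expression (5.3) is nonnegative. If it vanishes, then $\Pi a''=0$ and all inequalities in (5.4) are equalities. This forces $a'\in Z$ and $\|a'_k\|=\|b_k'\|=\delta$ for all $k$, so $a'/\delta$ is a unit realization.

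Suppose that a unit realization $z$ exists. Take $(\xi,\zeta,y)=(1,0,0)$, $y_k=0$, and

$$
a=(\delta z,\,-\sigma\delta\mathbf e),\qquad b=(-\delta\mathbf e,\,\sigma\delta z).
$$

Then (5.1) and (5.2) hold, and $\tau=\mathcal F\mu$ by (5.3). With $X=(a+b)/2$ we obtain an $\mathcal F$-mode.

Conversely, let $v$ be an $\mathcal F$-mode. By (5.2), $a=\Delta b$ for a block diagonal matrix $\Delta$ whose $2\times2$ blocks are contractions. Keep $\Delta$ fixed. For every $(\xi,y)$, the equations (5.1) and $a=\Delta b$ have a unique solution. It satisfies (5.2) and $\|X\|\le2\|h\|$. The resulting forces are

$$
(\tau,\mu)=\tilde Q(\xi,y),\qquad\tilde Q=Q_{\mathcal F}+O(\sigma).
$$

The error term is uniform in the graph and in $\Delta$. So for small fixed $\sigma$ we have $\det\tilde Q>0$, $\tilde Q_{21}>0$, and $\tilde Q_{11}<1$. The case $(\xi,y)=(1,0)$ shows that $\tilde Q_{11}\ge\mathcal F\tilde Q_{21}$, with equality only if a unit realization exists.

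Suppose that the mode has $y\neq0$. Changing its sign, we may assume $y<0$ and $\mu\ge0$. Then

$$
\tilde Q_{21}\tau=\tilde Q_{11}\mu-y\det\tilde Q>\mathcal F\tilde Q_{21}\mu,
$$

contrary to (3.3). So $y=0$, and (3.2) gives

$$
\tilde Q_{11}\xi^2+\zeta^2\le\mathcal F\tilde Q_{21}(\xi^2+\zeta^2).
$$

Since $\mathcal F\tilde Q_{21}\le\tilde Q_{11}<1$, we get $\zeta=0$. Next, $\xi\ne0$, for otherwise $v=0$. It follows that $\tilde Q_{11}=\mathcal F\tilde Q_{21}$, and a unit realization exists. ∎

*Remark 5.3.* For $\mathcal F<f(\kappa)$ the answer in Theorem 5.2 is always affirmative, by Proposition 3.4. For plane problems the same question is in co-NP for every rational $\mathcal F$. There the conditions (3.1)–(3.3) become linear once the relevant signs are guessed. Theorem 5.2 thus quantifies the additional difficulty caused by the nonpolyhedral cone.

## 6. Finite element examples

Consider the slab $(0,a)\times(0,b)\times(0,c)$ with integer sides. It is clamped on its top face and rests on the foundation along its bottom face. We discretize it by one layer of trilinear bricks of size $1\times1\times c$, with exact integration. All $p=(a+1)(b+1)$ free nodes are contact nodes. As in [6], the Hooke tensor is required only to be symmetric and elliptic.

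### 6.1. Element matrices

Consider the unit cube. Let $P_1,\dots,P_4$ be its bottom corners, $N_i$ the bilinear shape functions of the bottom face, and $z$ the distance from the top face. The free shape functions are $\phi_i=zN_i$. An element matrix is a symmetric $12\times12$ matrix with $3\times3$ submatrices indexed by pairs of corners. Define one such symmetric matrix $Y^0$ by

$$
Y^0_{ij}\,q=(P_j-P_i)\times q,\qquad q\in\mathbb R^3.
$$

Let $\mathcal H$ be the hyperplane of symmetric matrices orthogonal to $Y^0$ in the trace inner product. It contains $I$.

**Lemma 6.1.** *There are $\rho_0>0$ and finitely many rational, piecewise constant, positive definite Hooke tensors with the following property. Every $E\in\mathcal H$ with $\|E-I\|\le\rho_0$ is the element matrix of a convex combination of these tensors, with weights that are rational affine functions of $E$.*

*Proof.* Let $\mathcal K$ be the convex cone of element matrices of positive definite tensors that are constant on the cells of some dyadic subdivision. Its closure is the closed convex cone generated by the matrices $\psi\psi^T$ with

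$$
\psi_i=\sigma\nabla\phi_i=z\,\sigma\nabla N_i-N_i\,\sigma e_3. \tag{6.1}
$$

Here $\sigma$ is any symmetric $3\times3$ matrix, and the gradients are evaluated at any point of the closed cube.

We first show that $\mathcal K\subset\mathcal H$. Put $F=\sum_i\psi_i$ and $M=\sum_iP_i\times\psi_i$. Then $\psi^TY^0\psi=2\langle F,M\rangle$. Let $P$ be the projection of the evaluation point onto the bottom face. We have $F=-\sigma e_3$, and the symmetry of $\sigma$ gives $M=-(P+ze_3)\times\sigma e_3$. So $\langle F,M\rangle=0$.

We claim that $I$ is an interior point of $\mathcal K$ relative to $\mathcal H$. Otherwise, separation gives a nonzero $Y\in\mathcal H$ with $\operatorname{tr}Y\le0$ and $\psi^TY\psi\ge0$ for all $\psi$ in (6.1). Evaluating at $z=0$ above $P_i$ shows that $Y_{ii}$ is positive semidefinite. Hence $Y_{ii}=0$ for all $i$.

Let $P_j$ and $P_l$ be the two neighbors of $P_i$, and put $d=P_j-P_i$ and $d'=P_l-P_i$. On the vertical edge above $P_i$,

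$$
\psi_j=z\sigma d,\qquad\psi_l=z\sigma d',\qquad\psi_i=-\sigma e_3-\psi_j-\psi_l,
$$

and the fourth component vanishes. The terms of first order in $z$ give

$$
\langle\sigma e_3,\,Y_{ij}\sigma d+Y_{il}\sigma d'\rangle\le0\quad\text{for all }\sigma.
$$

Write $\sigma$ in the basis $(d,d',e_3)$. The left-hand side is affine in each of $\sigma_{11},\sigma_{12},\sigma_{22},\sigma_{33}$, so it does not depend on them. This yields, at every corner,

$$
Y_{ij}d=0,\qquad Y_{il}d'=0,\qquad Y_{ij}d'+Y_{il}d=0,\qquad\langle e_3,Y_{ij}e_3\rangle=0. \tag{6.2}
$$

Using (6.2) also at $P_l$, we get $\langle d',Y_{ij}d'\rangle=-\langle Y_{li}d',d\rangle=0$. Therefore $\operatorname{tr}Y_{ij}=0$.

Evaluating at $z=0$ above the midpoint of $P_iP_j$ gives $\langle q,Y_{ij}q\rangle\ge0$ for all $q$. So $Y_{ij}$ is skew-symmetric. It annihilates $d$, and is thus a multiple of $Y_{ij}^0$. By the third relation in (6.2), the multiplier is the same number $\omega$ for all four sides.

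The matrix $Y'=Y-\omega Y^0$ now couples only opposite corners. Above $P_i$ it satisfies $\langle\sigma d,Y'_{jl}\sigma d'\rangle\ge0$ for all $\sigma$. This quadratic form contains no square except $\sigma_{12}^2$, so $Y'_{jl}$ is a multiple of $d'd^T$. The same argument at the corner opposite to $P_i$ shows that it is a multiple of $d\,d'^T$. Hence $Y'=0$. So $Y$ is a multiple of $Y^0$, which contradicts $0\ne Y\in\mathcal H$.

Consequently, $I$ lies in the interior of a simplex in $\mathcal H$ with vertices in $\mathcal K$. After a small perturbation, the tensors defining the vertices are rational. The weights in the statement are the barycentric coordinates. ∎

### 6.2. The slab

**Theorem 6.2.** *Fix $\mathcal F_1>0$ and $0<\varepsilon<1$. There are an integer $c$, constants $0<\gamma_0<\gamma_1$, and a polynomial-time algorithm with the following property. To every monotone formula the algorithm assigns integers $a,b$ and a rational piecewise constant Hooke tensor on the slab, with eigenvalues in $[\gamma_0,\gamma_1]$. The resulting finite element matrix $A$ satisfies*

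(i) *$\mathcal F^*(A)<\mathcal F_1$ if the formula is satisfiable;*

(ii) *$\mathcal F^*(A)>2^{p^{1-\varepsilon}}$ if it is unsatisfiable.*

*Proof.* Fix a rational $\varphi$ so large that $48\rho\le\rho_0$, and an integer $c\ge2\varphi/\mathcal F_1$.

*Step 1: positions.* We assign distinct points $P_i\in\mathbb Z^2$ to the nodes of section 4. The endpoints of each arc, together with its test node if it has one, are to be corners of one unit square.

Represent a test node and its two arcs by a translate of the following pattern. The test node is at $(0,0)$, the stick arc goes from $(0,1)$ to $(1,1)$, and the lift arc goes from $(0,-1)$ to $(1,-1)$. Represent the weak arc by a unit step. Place these patterns and the end vertices of the gadgets in a row, separated by a sufficiently large constant.

They remain to be joined by plain paths, whose lengths are at our disposal. Give each path its own horizontal lattice line, and each of its ends its own column leading to that line, again with constant spacing. Two paths then meet only in transversal crossings. A crossing at $(0,0)$ is removed by leading the horizontal path through $(0,0),(1,1),(2,0)$ and the vertical one through $(0,-1),(1,0),(0,1)$.

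Lead $i_0$ and $i_3$ to vertically adjacent points on the right of the drawing. The drawing fits into a square whose side $n_1$ is polynomial in the length of the formula, and $n=O(n_1^2)$. Attach the amplifying path as a hairpin of $N$ horizontal and vertical unit steps, with $N$ odd. Finally, choose a rectangle $(0,a)\times(0,b)$ containing all these points in its interior, with $p=O(n_1(n_1+N))$.

*Step 2: assembly.* If $e=(i,j)$ is the lift arc of $k$, take $w_e=P_k-P_i$. For all other arcs take $w_e=P_j-P_i$. If $(i,j)$ is the stick arc of $k$, take $w_k=P_j-P_k$.

With these choices, every product of a tangential and a normal variable in Table 4.1 involves only the tangential component along the segment joining the two nodes. Such a product is orthogonal to $Y^0$. So are all products of two tangential variables and all products of two normal variables. Hence $E_e\in\mathcal H$ for the square containing $e$.

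Assign each arc to one square containing its nodes. At most twelve arcs are assigned to any square. By (4.1) and Lemma 6.1, the matrix $I+4\sum E_e$, summed over the arcs assigned to a square, is the element matrix of the unit cube above that square for an explicitly computable tensor. The ellipticity bounds of these tensors are absolute constants.

Every interior node belongs to four squares. The assembled matrix $A_0$ is therefore the direct sum of four times the matrix of section 4 and a positive diagonal matrix on the unused nodes. Modes vanish at the unused nodes by (3.5), so $A_0$ has the same critical coefficient as the matrix of section 4.

Take $K=c\,2^\ell$, take $\eta$ as in Lemma 4.2, and take an odd $N=O(n^2\ell)$ with $\vartheta^{n/N}<2$. By Lemmas 4.1 and 4.2, $\mathcal F^*(A_0)<2\varphi$ in the satisfiable case and $\mathcal F^*(A_0)>K$ otherwise. The number $p$ is at most $\ell$ times a polynomial in $n_1$. So a value of $\ell$ polynomial in $n_1$ gives $p^{1-\varepsilon}\le\ell$.

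*Step 3: thickness.* Let $\Lambda=\operatorname{diag}(1,1,c)$. To a displacement $\tilde u$ of the slab of thickness $c$, associate the displacement $u(x)=\Lambda\tilde u(\Lambda x)$ of the slab of thickness one. The strains are related by $\epsilon(u)=\Lambda\epsilon(\tilde u)\Lambda$. Hence there is a Hooke tensor on the thick slab for which the two energies agree, and its ellipticity bounds depend only on $c$.

Its stiffness matrix $A$ is obtained from $A_0$ by multiplying the normal rows and columns by $c$. Under this change of variables, $x_i$ and $\tau_i$ are preserved, $y_i$ is divided by $c$, and $\mu_i$ is multiplied by $c$. By (3.1)–(3.3), $\mathcal F^*(A)=\mathcal F^*(A_0)/c$. This proves (i) and (ii). ∎

## REFERENCES

[1] P. Alart, *Critères d'injectivité et de surjectivité pour certaines applications de $\mathbb R^n$ dans lui-même; application à la mécanique du contact*, RAIRO Modél. Math. Anal. Numér., 27 (1993), pp. 203–222.

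[2] P. Alart and A. Curnier, *A mixed formulation for frictional contact problems prone to Newton like solution methods*, Comput. Methods Appl. Mech. Engrg., 92 (1991), pp. 353–375.

[3] L.-E. Andersson, A. Pinto da Costa, and M. A. Agwa, *Existence and uniqueness for frictional incremental and rate problems – sharp critical bounds*, ZAMM Z. Angew. Math. Mech., 96 (2016), pp. 78–105.

[4] P. Ballard and F. Iurlano, *Transition from continuous to jumping solutions in 2D quasi-static elastic contact problems with Coulomb friction: The mathematics underlying the onset of brake squeal*, preprint, arXiv:2508.04863, 2025.

[5] D. Baraff, *Coping with friction for non-penetrating rigid body simulation*, Computer Graphics, 25 (1991), pp. 31–40.

[6] P. Beremlijski, J. Haslinger, M. Kočvara, R. Kučera, and J. V. Outrata, *Shape optimization in three-dimensional contact problems with Coulomb friction*, SIAM J. Optim., 20 (2009), pp. 416–444.

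[7] F. H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York, 1983.

[8] G. E. Coxson, *The P-matrix problem is co-NP-complete*, Math. Program., 64 (1994), pp. 173–178.

[9] M. Fu, *The real structured singular value is hardly approximable*, IEEE Trans. Automat. Control, 42 (1997), pp. 1286–1288.

[10] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil, *On two problems in the generation of program test paths*, IEEE Trans. Software Engrg., SE-2 (1976), pp. 227–231.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*, W. H. Freeman, San Francisco, 1979.

[12] H. Gfrerer, M. Mandlmayr, J. V. Outrata, and J. Valdman, *On the SCD semismooth\* Newton method for generalized equations with application to a class of static contact problems with Coulomb friction*, preprint, arXiv:2205.15129, 2022.

[13] J. Haslinger, *Approximation of the Signorini problem with friction, obeying the Coulomb law*, Math. Methods Appl. Sci., 5 (1983), pp. 422–437.

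[14] R. Hassani, P. Hild, I. Ionescu, and N.-D. Sakki, *A mixed finite element method and solution multiplicity for Coulomb frictional contact*, Comput. Methods Appl. Mech. Engrg., 192 (2003), pp. 4517–4531.

[15] P. Hild and Y. Renard, *Local uniqueness and continuation of solutions for the discrete Coulomb friction problem in elastostatics*, Quart. Appl. Math., 63 (2005), pp. 553–573.

[16] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, Cambridge, 2013.

[17] A. Klarbring, *Examples of non-uniqueness and non-existence of solutions to quasistatic contact problems with friction*, Ingenieur-Archiv, 60 (1990), pp. 529–541.

[18] M. Schaefer, *Realizability of graphs and linkages*, in Thirty Essays on Geometric Graph Theory, J. Pach, ed., Springer, New York, 2013, pp. 461–482.

[19] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, New York, 2012.
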